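\documentclass[a4paper,11pt]{amsart}

\usepackage[left=2.7cm, right=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\newcommand{\RS}{\mathit{RS}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\half}{\tfrac12}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Mod}{\mathrm{Mod}}

\begin{document}

\title[Intervals of multigranular rough sets]{Intervals of multigranular rough sets:\\ two equivalences versus three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the intervals of the ordered sets of rough sets determined by $n$ equivalences, combined by any monotone rule that depends on all of them. For $n \le 2$, every interval lies, up to order-embeddings, between two power sets of proportional dimension. For $n \ge 3$, every bounded ordered set is isomorphic to an interval, unless the rule is the optimistic one. That rule gives all countable bounded ordered sets, but omits a bounded chain of size $\aleph_1$. With three equivalences it also represents every countable bounded pseudo-Kleene poset together with its negation. Recognizing a rough set on a finite universe takes polynomial time for $n \le 2$ and is NP-complete for $n \ge 3$.
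\end{abstract}

\keywords{Equivalence relation, multigranular approximation, rough set, interval, representation theorem, pseudo-Kleene poset, alternating walk, NP-completeness}

\maketitle

\section{Introduction and preliminaries} \label{Sec:Intro}

Rough set theory, founded by Z.~Pawlak \cite{Paw82}, describes a subset $X$ of a universe $U$ by what an equivalence $E$ on $U$ reveals about it. The \emph{lower approximation} $X_E$ is the union of the $E$-classes included in $X$, and the \emph{upper approximation} $X^E$ is the union of the $E$-classes meeting $X$. The pairs $(X_E,X^E)$ are the \emph{rough sets}. Ordered coordinatewise, they form a regular double Stone lattice \cite{PP88,Com93}, which is a direct product of two- and three-element chains \cite{GW92}. Its intervals are therefore such products too.

In the multigranular theory there are $n$ experts, and the knowledge of the $i$th expert is an equivalence $P_i$ on $U$. We write $P_i(x)$ for the $P_i$-class of $x$. An object certainly belongs to $X$ if sufficiently many experts are certain of it. One expert is enough in the optimistic model \cite{QLYD10}, all are needed in the pessimistic model (see \cite{SH12}), and thresholds between these extremes are used in \cite{XZW12}. The following definition covers all these models.

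\begin{definition}
A \emph{rule for $n$ experts} is a nonempty family $\W$ of nonempty subsets of $\{1,\dots,n\}$ such that $\W$ is closed under supersets and every $i$ belongs to a minimal member of $\W$. For equivalences $P_1,\dots,P_n$ on $U$ and $X \subseteq U$, let
\[
X_\W = \{ x \in U \mid \{ i \mid P_i(x) \subseteq X \} \in \W \} \qquad \text{and} \qquad X^\W = ((X^c)_\W)^c .
\]
The set of all pairs $(X_\W,X^\W)$, ordered coordinatewise, is denoted by $\RS_\W(P_1,\dots,P_n)$.
\end{definition}

The condition on minimal members only discards experts who never affect the outcome. The rule is \emph{optimistic} if it consists of all nonempty sets, and \emph{pessimistic} if its only member is $\{1,\dots,n\}$. In these cases we write $\RS(P_1+\dots+P_n)$ and $\RS(P_1\cup\dots\cup P_n)$, respectively. There are no other rules for two experts.

The ordered sets $\RS(P+Q)$ and $\RS(P\cup Q)$ were investigated by J.~J\"arvinen and S.~Radeleczki in \cite{JR20}, which is the starting point of this work. They showed that $\RS(P+Q)$ need not be a lattice, and gave a sufficient condition for it to be a complete one. They also described its Dedekind--MacNeille completion and proved that the completion is distributive exactly when $P \cup Q$ is an equivalence. The study was continued in \cite{GKR22}, where the completion of the optimistic rough sets is shown to be a paraorthomodular pseudo-Kleene algebra; see also \cite{JR23}.

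For rough sets of a single relation there are representation theorems for Nelson algebras \cite{JR11} and for regular pseudocomplemented Kleene algebras \cite{JR18}. Both concern distributive lattices. The closest universality result that we know is \cite[Proposition~3.3]{JR14}: every complete ortholattice is isomorphic to the lattice of upper approximations of some tolerance. It concerns approximations rather than rough sets, and it puts no bound on the number of equivalences needed to form the tolerance.

These results leave open how much order structure multigranular rough sets retain when they are not distributive, or not even a lattice. We approach this through their \emph{intervals} $[a,b] = \{ r \mid a \le r \le b\}$, where $a \le b$. An interval consists of all rough descriptions between two given ones, and the whole ordered set is an interval. We say that an ordered set \emph{occurs under $\W$} if it is isomorphic to an interval of $\RS_\W(P_1,\dots,P_n)$ for some $U$ and $P_1,\dots,P_n$. Such an ordered set is \emph{bounded}, that is, it has a least and a greatest element. By an \emph{embedding} we always mean an order-embedding, and $\wp(\kappa)$ is the power set of $\kappa$ ordered by inclusion. Our main result is that every rule is of one of three kinds.
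\begin{enumerate}[\rm (A)]
\item If $n \le 2$, then for every interval $I$ there are cardinals $\lambda$ and $\kappa \le 180\lambda$ such that $\wp(\lambda)$ embeds in $I$ and $I$ embeds in $\wp(\kappa)$.
\item If $n \ge 3$ and the rule is optimistic, then every countable bounded ordered set occurs, but some bounded chain of size $\aleph_1$ does not.
\item If $n \ge 3$ and the rule is not optimistic, then every bounded ordered set occurs.
\end{enumerate}
Thus the two models of \cite{JR20} obey a strong structural law, with no assumption on $P$ and $Q$. They and Pawlak's model are the only ones whose finite intervals are restricted at all.

We now fix some notation. We identify the rough set of $X$ with the function $r_X \colon U \to \{0,\half,1\}$ that equals $1$ on $X_\W$, $0$ outside $X^\W$, and $\half$ elsewhere. The order of rough sets is then pointwise. A \emph{polarity} of an ordered set is an order-reversing involution. The rough sets have the polarity ${\sim} r = 1-r$, because $r_{X^c} = 1 - r_X$.

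A nonempty set $C$ is \emph{void} for $X$ if $C \cap X = \emptyset$, \emph{full} if $C \subseteq X$, and \emph{mixed} otherwise. Its \emph{state} $s_X(C)$ is $0$, $1$ or $\half$, respectively. A set that is void or full is \emph{pure}. An object $x$ is \emph{decided} by $X$ if $r_X(x) \ne \half$. Since every $P_i(x)$ contains $x$,
\[
x \text{ is decided by } X \iff \{ i \mid P_i(x) \text{ is pure for } X \} \in \W .
\]
A decided object has the value $1$ if it is in $X$, and $0$ if it is not.

A \emph{class} is a $P_i$-class for some $i$. Classes of different experts are counted separately, so every object lies in exactly $n$ classes. Under the optimistic rule, $X_\W$ is the union of the full classes, and a class is full if and only if it is included in $X_\W$. Dual statements hold for void classes. Hence, for this rule,
\begin{equation} \label{Eq:States}
r_X \le r_Y \iff s_X(C) \le s_Y(C) \text{ for all classes } C .
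\end{equation}
We write $X \sd Y$ for the symmetric difference. The Axiom of Choice is used freely, and countable sets may be finite.

In Section~\ref{Sec:Optimistic} we prove (A) for the optimistic rule and the negative part of (B). Section~\ref{Sec:Pessimistic} treats the harder, pessimistic case of (A). The representation theorems are in Section~\ref{Sec:Representation}, where we also represent polarities and determine exactly the intervals for $n \ge 3$ on countable universes. Section~\ref{Sec:Recognition} shows that recognizing rough sets becomes hard at the same point. Several tools are borrowed: alternating walks from matching theory, not-all-equal constraints from \cite{Sch78}, and cycles of copies of a variable from \cite{Tov84}. The contrast between two and three equivalences parallels that between two and three occurrences of a variable in constraint satisfaction \cite{Fed01}.

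\section{Intervals of optimistic multigranular rough sets} \label{Sec:Optimistic}

In this section the rule is optimistic. Given $r_X \le r_Y$, we call a class $C$ \emph{changing} if $s_X(C) < s_Y(C)$. A changing class is void for $X$ or full for $Y$. Our first lemma splits the passage from $X$ to $Y$ into independent steps.

\begin{lemma} \label{Lem:Exchange}
Let $r_X \le r_Y$ in $\RS(P_1+\dots+P_n)$. There is a partition $\mathcal{B}$ of $X \sd Y$ into countable blocks such that, with $X_S = X \sd \bigcup S$, the map $S \mapsto r_{X_S}$ from $\wp(\mathcal{B})$ to $[r_X,r_Y]$ is order-preserving. If $n = 2$, then every block meets at most two changing classes.
\end{lemma}

\begin{proof}
In each class $C$ meeting both $X \setminus Y$ and $Y \setminus X$, choose $x_C \in X \setminus Y$ and $y_C \in Y \setminus X$, and join them by an edge. This gives a graph on $X \sd Y$ with degrees at most $n$. Let $\mathcal{B}$ be the set of its connected components. They are countable.

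If $C$ received an edge, then every $X_S$ contains exactly one of $x_C$ and $y_C$, so $C$ is always mixed. If $C$ does not meet $X \setminus Y$, then $X_S \cap C$ increases with $S$. If $C$ does not meet $Y \setminus X$, then $Y \cap C \subseteq X_S \cap C \subseteq X \cap C$. As $s_X(C) \le s_Y(C)$, the state of $C$ is then constant. By \eqref{Eq:States} the map is order-preserving. It sends $\emptyset$ to $r_X$ and $\mathcal{B}$ to $r_Y$.

Let $n=2$. A changing class receives no edge, so an object lying in $k$ changing classes has degree at most $2-k$. Suppose a block meets three changing classes. Choose an object of the block in each of them, and a finite subtree containing these objects. If the tree has $m$ vertices, its degree sum is $2m-2$. But this sum is at most $2m-3$, a contradiction.
\end{proof}

\begin{theorem} \label{Thm:OptTwo}
For every interval $I$ of $\RS(P+Q)$ there are cardinals $\lambda$ and $\kappa \le 6\lambda$ such that $\wp(\lambda)$ embeds in $I$ and $I$ embeds in $\wp(\kappa)$.
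\end{theorem}

\begin{proof}
Let $I = [r_X,r_Y]$. Let $D_0$ be the set of changing classes that are void for $X$, and $D_1$ the set of changing classes that are full for $Y$. By \eqref{Eq:States},
\[
r_Z \mapsto \big( \{ C \in D_0 \mid s_Z(C) > 0 \},\ \{ C \in D_1 \mid s_Z(C) = 1 \} \big)
\]
embeds $I$ in $\wp(D_0) \times \wp(D_1)$. Put $\kappa = |D_0| + |D_1|$. The polarity interchanges the roles of $D_0$ and $D_1$, and power sets are self-dual, so we may assume $|D_1| \le |D_0|$.

Take $\mathcal{B}$ from Lemma~\ref{Lem:Exchange}. The \emph{trace} of a block is the set of classes of $D_0$ that it meets. Traces have at most two elements and cover $D_0$. A class $C \in D_0$ is void for $X_S$ exactly when it is in the trace of no block of $S$. Therefore $S \mapsto r_{X_S}$ is an embedding on $\wp(J)$ whenever each block of $J \subseteq \mathcal{B}$ has in its trace a class that is in the trace of no other block of $J$.

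Let $J_1$ be a maximal family of blocks with nonempty, pairwise disjoint traces. Let $R$ be the set of classes of $D_0$ outside these traces. For each $C \in R$ choose a block meeting $C$, and let $J_2$ consist of the chosen blocks. By maximality, the trace of the block chosen for $C$ contains a class outside $R$, so it contains no other class of $R$. Thus both $J_1$ and $J_2$ have the required property, and $|D_0| \le 2|J_1| + |J_2|$. Take $\lambda = \max(|J_1|,|J_2|)$.
\end{proof}

For larger $n$, only the countability of the blocks remains. It still excludes some ordered sets. We write $\omega_1^*$ for the dual of the first uncountable ordinal $\omega_1$.

\begin{proposition} \label{Prop:Chain}
The bounded chain $\Lambda = 1 + \omega_1^* + \omega_1 + 1$ does not occur under the optimistic rule for any $n$.
\end{proposition}

\begin{proof}
Suppose $[r_X,r_Y] \cong \Lambda$. There is a changing class $C$. As $\Lambda$ is self-dual, we may assume that $C$ is void for $X$. Let $B$ be a block of Lemma~\ref{Lem:Exchange} meeting $C$, and put $c = r_{X \sd B}$. Then $r_X < c \le r_Y$. Only countably many classes meet $B$, so $[r_X,c]$ embeds in $\wp(\mathbb{N})$ by \eqref{Eq:States}. On the other hand, $[r_X,c]$ contains a copy of $\omega_1^*$. This is impossible, because a strictly decreasing well-ordered sequence of subsets of $\mathbb{N}$ loses an element at each step.
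\end{proof}

\section{Intervals of pessimistic rough sets of two equivalences} \label{Sec:Pessimistic}

Let $P$ and $Q$ be equivalences on $U$. We form a bipartite multigraph $G$ whose two sides are the sets of $P$-classes and of $Q$-classes. Its edges are the objects, and $x \in U$ joins $P(x)$ to $Q(x)$. Thus a vertex is the set of edges incident with it. Under the pessimistic rule, an edge has the value $0$ if both its ends are void, $1$ if both are full, and $\half$ otherwise. An \emph{isolated} edge, that is, one sharing no end with another edge, is always decided.

For $i \in \{0,1\}$, let $V_i(r)$ be the set of ends of the edges $e$ with $r(e) = i$. Note that $r_X$ does not tell the state of every vertex, since a pure vertex may have only mixed neighbours. Also, changing the state of one vertex may change the values of many edges. For these reasons the argument of Section~\ref{Sec:Optimistic} does not apply.

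\begin{lemma} \label{Lem:Matching}
Let $M$ be a matching consisting of edges decided by $X$, and let $g$ be an edge. If no end of $g$ is covered by $M$, then $r_{X \sd M}(g) = r_X(g)$. If $g \in M$ is isolated, then $r_{X \sd M}(g) = 1 - r_X(g)$. In all other cases $r_{X \sd M}(g) = \half$.
\end{lemma}

\begin{proof}
A vertex covered by $M$ is pure for $X$, and exactly one of its edges is in $M$. So it is mixed for $X \sd M$, unless it has only one edge. The other vertices keep their states.
\end{proof}

We now fix an interval $I = [a,b]$ of $\RS(P \cup Q)$ and a set $X$ with $a = r_X$. A set $Y$ is \emph{admissible} if $r_Y \in I$. The vertices of $V_0(b)$ are void, and those of $V_1(a)$ are full, for every admissible set.

Let $M$ be a maximal matching among the edges $e$ that satisfy $a(e) = 0$ and have no end in $V_0(b)$. Let $N$ be the set of vertices covered by $M$. Then every edge $e$ with $a(e)=0$ has an end in $N \cup V_0(b)$.

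Let $L$ be the set of vertices $v \notin N \cup V_0(b)$ for which there are an edge $f_v$, joining $v$ to a vertex $u_v$, and an admissible set $Y_v$ such that
\[
a(f_v) = 0, \qquad u_v \text{ is void for } Y_v, \qquad v \text{ is not void for } Y_v .
\]
We fix these for each $v \in L$. Note that $u_v \in N \cup V_0(b)$, and so $u_v \notin L$.

\begin{lemma} \label{Lem:Coordinates}
\begin{enumerate}[\rm (i)]
\item $\wp(M)$ embeds in $I$.
\item If $r,r' \in I$ and $V_0(r') \cap (N \cup L) \subseteq V_0(r)$, then $r'(e) = 0$ implies $r(e) = 0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $g$ be an edge with an end in $N$. That end is void for $X$ and is not in $V_0(b)$. Hence $a(g) \le \half \le b(g)$, and $b(g) = 1$ if $g$ is isolated. By Lemma~\ref{Lem:Matching}, $S \mapsto r_{X \sd S}$ is an order-preserving map from $\wp(M)$ to $I$. It is an embedding, because $e \in M$ has the value $0$ exactly when $e \notin S$.

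(ii) Let $r = r_Y$ and $r'(e) = 0$. Then $a(e)=0$, and each end of $e$ that lies in $N \cup L \cup V_0(b)$ is void for $Y$. At least one end lies in this set. If the other does not, then it is void for $Y$ by the definition of $L$.
\end{proof}

It remains to find a power set in $I$ whose dimension is proportional to $|L|$. Each $v \in L$ can be separated from $u_v$ by its own set $Y_v$, but we need to do this for many $v$ independently. We prepare for this with two lemmas.

\begin{lemma} \label{Lem:Cut}
In a loopless directed multigraph with $\mu$ arcs, there is a vertex set $A$ such that the number $\nu$ of arcs going from $A$ to its complement satisfies $\mu \le 4\nu$.
\end{lemma}

\begin{proof}
For finite $\mu$, a uniformly random $A$ gives $\mu/4$ such arcs on average. For infinite $\mu$, it suffices to split the vertices into two parts with $\mu$ arcs between them. From any infinite set of $\tau$ unordered pairs of vertices we can separate $\tau$ pairs, by two-colouring a spanning forest of the graph they form. So we are done if $\mu$ different pairs carry arcs, and also if one pair carries $\mu$ arcs. Otherwise there is a sequence of pairs, of length $\mathrm{cf}(\mu)$, whose numbers of arcs strictly increase with supremum $\mu$. We can separate $\mathrm{cf}(\mu)$ of these pairs. They are cofinal in the sequence, so together they carry $\mu$ arcs.
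\end{proof}

Until the end of the proof of Lemma~\ref{Lem:Cube}, the words void, full, pure and mixed refer to $X$ unless another set is named. Two edges have the same \emph{colour} if both or neither belong to $X$. An edge $e$ is \emph{critical} at its end $y$ if $y$ has other edges and all of them differ from $e$ in colour. Then $y$ is mixed. If two distinct edges are critical at $y$, they are the only edges at $y$.

A \emph{forcing walk} is a finite or infinite walk $y_0,e_1,y_1,e_2,\dots$ with at least one edge such that $y_0$ is pure and, at every inner vertex $y_i$, the edge $e_i$ is critical and $e_{i+1} \ne e_i$. Its inner vertices are mixed, and its edges alternate in colour.

\begin{lemma} \label{Lem:Walks}
A forcing walk does not repeat an edge. If forcing walks $\pi$ and $\pi'$ with different initial vertices share an edge, then they traverse it in opposite directions, $\pi$ is finite, and the last edge of $\pi$ lies on $\pi'$.
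\end{lemma}

\begin{proof}
Let $\pi = (y_0,e_1,\dots)$ and $\pi' = (y'_0,e'_1,\dots)$ be any forcing walks, possibly equal, and suppose $e_i = e'_j$.

Assume first that the edge is traversed in the same direction, starting from $y$. If $y$ is pure, then $i=j=1$. Otherwise $i,j>1$, and both $e_{i-1}$ and $e'_{j-1}$ are the unique edge at $y$ differing from $e_i$ in colour. By induction, $i=j$ and $y_0 = y'_0$.

Assume next that the directions are opposite and $e_i$ is not the last edge of $\pi$. Then $y_i = y'_{j-1}$ is mixed, so $j>1$. The edges $e_i$ and $e'_{j-1}$ are distinct and critical at $y_i$, so they are its only edges. Hence $e_{i+1} = e'_{j-1}$, again traversed in opposite directions. Since $j$ cannot decrease forever, iteration leads to the last edge of $\pi$. This proves the second claim.

Finally, suppose that $\pi$ traverses $e_i = e_j$ in opposite directions, with $j-i>0$ minimal. Then $j \ge i+2$, and $e_{i+1} = e_{j-1}$ is also traversed in opposite directions. As $G$ has no loops, $i+1 < j-1$, contradicting minimality.
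\end{proof}

\begin{lemma} \label{Lem:Cube}
There is a set $J \subseteq L$ such that $|L| \le 88|J|$ and $\wp(J)$ embeds in $I$.
\end{lemma}

\begin{proof}
\emph{Step 1: a walk for each $v \in L$.} The vertices of $K_v = V_0(b) \cup V_1(a) \cup \{u_v\}$ are pure and have the same state for $Y_v$ as for $X$. We construct a forcing walk $\pi_v$ starting from $v$ that is either infinite or has a terminal vertex $t_v$ of one of the following types.
\begin{enumerate}[\rm (T1)]
\item $t_v$ is pure and $t_v \notin K_v$.
\item The edges at $t_v$ other than the last edge of $\pi_v$ have both colours.
\item The last edge of $\pi_v$ is critical at $t_v$, and every other edge $g$ joining $t_v$ to a pure vertex satisfies $g \in X$ and $b(g)=1$.
\end{enumerate}
As $v$ is void for $X$ but not for $Y_v$, we can leave $v$ by an edge of $X \sd Y_v$. Suppose we arrive at $y$ by an edge $e \in X \sd Y_v$. If $y$ is pure, then $y \notin K_v$, and we stop with (T1). If $y$ is mixed and $e$ is not critical at $y$, we stop with (T2). If $e$ is critical at $y$ and $y$ has another edge in $X \sd Y_v$, we continue along that edge.

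In the remaining case $y$ is pure for $Y_v$. If an edge other than $e$ joins $y$ to a pure vertex outside $K_v$, we follow it and stop with (T1). Otherwise we stop at $y$. Then an edge $g \ne e$ joining $y$ to a pure vertex has that end in $K_v$, and so $g$ is decided by $Y_v$. Since $\half = a(g) \le r_{Y_v}(g) \le b(g)$, we get $r_{Y_v}(g) = b(g) = 1$. As $g \notin X \sd Y_v$, also $g \in X$. Thus (T3) holds. In all three cases $t_v \ne u_v$.

\smallskip
\emph{Step 2: selecting walks.} If $\pi_v$ ends with (T2), choose two edges at $t_v$ that have different colours and differ from the last edge. Call them the \emph{guards} of $\pi_v$. For distinct $v,w \in L$ with $\pi_v$ finite, draw an arrow from $v$ to $w$ if $t_v = w$, or if $\pi_w$ contains the last edge or a guard of $\pi_v$.

By Lemma~\ref{Lem:Walks}, each edge lies on at most two of our walks. Since $t_v \in L$ is possible only with (T1), at most five arrows leave each $v$. So every finite nonempty subgraph of the graph of arrows has a vertex of degree at most $10$, and is $11$-colourable. By the de~Bruijn--Erd\H{o}s theorem \cite{BE51}, a graph is $11$-colourable if all its finite subgraphs are. Hence there is a set $L_1 \subseteq L$ spanning no arrows, with $|L| \le 11|L_1|$.

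Choose $L_2 \subseteq L_1$ with $|L_1| \le 2|L_2|$ such that all $t_v$ with $v \in L_2$ lie on the same side of $G$. Apply Lemma~\ref{Lem:Cut} to the arcs $(u_v,t_v)$ for $v \in L_2$, using one extra vertex in place of $t_v$ when $\pi_v$ is infinite. We obtain $J \subseteq L_2$ with $|L_2| \le 4|J|$ such that $t_v \ne u_w$ for all $v,w \in J$.

We call the walks $\pi_v$ with $v \in J$ \emph{selected}. From now on, a \emph{terminal} is the terminal vertex of a selected walk. By Lemma~\ref{Lem:Walks} and the absence of arrows, the selected walks are edge-disjoint. For $S \subseteq J$, let $X_S$ be the symmetric difference of $X$ and the set of edges of the walks $\pi_v$, $v \in S$.

\smallskip
\emph{Step 3: the states of the vertices.} For $v \in J$, the vertex $u_v$ lies on no selected walk: it is pure, it is not in $L$, and it is not a terminal. The vertex $v$ lies on no selected walk other than $\pi_v$. So $f_v$ is in no $X_S$, the vertex $v$ is void for $X_S$ if $v \notin S$, and it is mixed for $X_S$ if $v \in S$. In particular,
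\begin{equation} \label{Eq:Private}
r_{X_S}(f_v) = 0 \iff v \notin S .
\end{equation}

Call a vertex \emph{stable} if it is mixed for every $X_S$. A mixed vertex on no selected walk is stable. An inner vertex of a selected walk is stable, because two of its edges have different colours and are always switched together. A terminal $t_v$ of type (T2) is stable too. Indeed, if a guard of $\pi_v$ lies on $\pi_v$, then $t_v$ is an inner vertex of $\pi_v$, and otherwise neither guard lies on a selected walk. Consequently, a vertex that is not stable is either pure, or a mixed terminal at which all selected walks that meet it end with (T3).

\smallskip
\emph{Step 4: the values of the edges.} We show that for each edge $g$, the value $r_{X_S}(g)$ is order-preserving in $S$ and is at most $b(g)$. Since $X_\emptyset = X$, this and \eqref{Eq:Private} will prove that $S \mapsto r_{X_S}$ embeds $\wp(J)$ in $I$.

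If an end of $g$ is stable, the value is always $\half = a(g)$. Assume neither end is stable. All terminals lie on one side of $G$, so $g$ has an end $x$ that is not a terminal. Then $x$ is pure, and either $x \in J$ or $x$ lies on no selected walk. Let $y$ be the other end. There are four cases.

(i) \emph{$x$ and $y$ are full.} Then both belong to $V_1(a)$, and so they lie on no selected walk. The value is always $1 = a(g)$.

(ii) \emph{$x$ is full and $y = t_v$ is of type} (T3). No selected walk meets $x$, so none contains $g$. Thus the last edge $e$ of $\pi_v$ differs from $g$, and $b(g) = 1$ by (T3). A critical edge at $y$ other than $e$ could only be $g$. Hence $e$ is the only edge at $y$ on a selected walk, and it is the only edge at $y$ outside $X$. The value is $1$ if $v \in S$, and $\half$ otherwise.

(iii) \emph{$x$ and $y$ are void.} By Step 3, $x$ is never full. The value is therefore $\half$ if some $\pi_v$ with $v \in S$ meets $x$ or $y$, and $0$ otherwise. A pure vertex on a selected walk is in $L$ or is a terminal of type (T1), so it is not in $V_0(b)$. Thus $b(g) \ge \half$ if the value $\half$ is attained.

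(iv) \emph{$x$ is void and $y$ is a terminal of type} (T3). Since $g \notin X$, condition (T3) forces $g$ to be the last edge of every selected walk that meets $y$. The other edges at $y$ are then in $X$ and are never switched. So $y$ is never void and $x$ is never full. The value is always $\half = a(g)$.
\end{proof}

\begin{theorem} \label{Thm:PessTwo}
For every interval $I$ of $\RS(P \cup Q)$ there are cardinals $\lambda$ and $\kappa \le 180\lambda$ such that $\wp(\lambda)$ embeds in $I$ and $I$ embeds in $\wp(\kappa)$.
\end{theorem}

\begin{proof}
Let $M,N,L,J$ be as above. Let $M',N',L',J'$ be the corresponding sets for the interval $[{\sim}b,{\sim}a]$, which is dually isomorphic to $I$. Note that $V_0({\sim}r) = V_1(r)$. The map
\[
r \mapsto \big( (N \cup L) \setminus V_0(r),\ (N' \cup L') \cap V_1(r) \big)
\]
is order-preserving. By Lemma~\ref{Lem:Coordinates}(ii), applied to both intervals, it embeds $I$ in $\wp(N \cup L) \times \wp(N' \cup L')$. Let $\lambda$ be the largest of $|M|,|J|,|M'|,|J'|$. Then $\wp(\lambda)$ embeds in $I$ by Lemmas \ref{Lem:Coordinates}(i) and \ref{Lem:Cube}, and
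\[
\kappa = |N| + |L| + |N'| + |L'| \le 2(2+88)\lambda . \qedhere
\]
\end{proof}

Pawlak's model is the case $P=Q$, so Theorems \ref{Thm:OptTwo} and \ref{Thm:PessTwo} prove (A). The embeddings cannot in general be replaced by an isomorphism with a lattice, as the example in \cite[Section~3]{JR20} shows. The size of an interval is nevertheless governed by its \emph{length}, the supremum of the lengths of its finite chains.

\begin{corollary} \label{Cor:Size}
Let $I$ be an interval of $\RS(P+Q)$ or of $\RS(P \cup Q)$.
\begin{enumerate}[\rm (a)]
\item If $I$ has finite length $\ell$, then $2^{\ell/180} \le |I| \le 2^{180\ell}$.
\item If $I$ is infinite, then $I$ and $\wp(\kappa)$ embed in each other for some infinite $\kappa$. In particular, $I$ is uncountable.
\item If $I$ is a chain, then $|I| \le 181$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $2^\lambda \le |I| \le 2^\kappa$. In (a), $\lambda \le \ell \le \kappa \le 180\lambda$. In (b), $\kappa$ is infinite, and hence $\kappa \le \lambda$. In (c), $\lambda \le 1$, so $I$ is a chain in $\wp(180)$.
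\end{proof}

\section{Representing ordered sets by three or more equivalences} \label{Sec:Representation}

Let $V$ be a nonempty set of variables. A \emph{literal} is $v$ or $\neg v$ for $v \in V$, and $\neg\neg v$ means $v$. A \emph{clause} is a nonempty, possibly infinite, set of literals. A \emph{clause system} $\Phi$ is a set of clauses, which we always take to include $\{v,\neg v\}$ for each $v \in V$. A \emph{model} of $\Phi$ is a set $T \subseteq V$ such that every clause contains a true literal when exactly the variables in $T$ are true. For $O \subseteq V$, let
\[
\Mod_O(\Phi) = \{ T \cap O \mid T \text{ is a model of } \Phi \},
\]
ordered by inclusion. The \emph{size} of $\Phi$ is the sum of the cardinalities of its clauses.

\begin{lemma} \label{Lem:Clauses}
Every bounded ordered set $H$ is isomorphic to some $\Mod_O(\Phi)$. The size of $\Phi$ can be taken to be countable if $H$ is countable, and at most $7|H|^2$ if $H$ is finite.
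\end{lemma}

\begin{proof}
Take the variables $p$ and $z_p$ for $p \in H$, and let $O = H$. Besides the clauses $\{v,\neg v\}$, take $\{ z_p \mid p \in H \}$, the clauses $\{\neg z_p, q\}$ for $q \le p$, and $\{\neg z_p, \neg q\}$ for $q \nleq p$. Then $\Mod_O(\Phi)$ consists of the principal ideals of $H$.
\end{proof}

We first represent $\Mod_O(\Phi)$ by two equivalences and an extra device, and then show that a third expert can replace the device. Let $A_0$ and $A_1$ be disjoint subsets of a universe $U_0$. A set $Y \subseteq U_0$ is \emph{pinned} if $A_1 \subseteq Y$ and $A_0 \cap Y = \emptyset$.

\begin{lemma} \label{Lem:Pinned}
For every clause system $\Phi$ and $O \subseteq V$, there are equivalences $P,Q$ on a set $U_0$, disjoint sets $A_0,A_1 \subseteq U_0$ and distinct objects $t_v$, $v \in O$, with the following property. The rough sets $r_Y \in \RS(P \cup Q)$ of pinned sets $Y$ that equal $\half$ outside $\{t_v \mid v \in O\}$ form an ordered set isomorphic to $\Mod_O(\Phi)$.
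\end{lemma}

\begin{proof}
The objects are $x_\ell$ for each literal $\ell$, \ $o_v$ for each $v \in V$, \ $t_v$ for each $v \in O$, \ $o_K$ for each $K \in \Phi$, and $y_{K,\ell}$, $z_{K,\ell}$ for each $\ell \in K \in \Phi$. Let $A_0$ consist of all $o_v$ and $o_K$, and let $A_1$ consist of all $t_v$ and $y_{K,\ell}$. The $P$-classes are
\[
\{x_\ell\} \cup \{ y_{K,\neg\ell} \mid \neg\ell \in K \} \cup \{ t_v \mid v = \ell \in O \}, \qquad
\{o_K\} \cup \{ z_{K,\ell} \mid \ell \in K \}, \qquad \{o_v\},
\]
and the $Q$-classes are
\[
\{x_v, x_{\neg v}, o_v\}, \qquad \{ y_{K,\ell}, z_{K,\ell} \}, \qquad \{o_K\}, \qquad \{t_v\}.
\]
For a pinned set $Y$:
\begin{itemize}
\item $o_v$ is undecided if and only if $x_v \in Y$ or $x_{\neg v} \in Y$;
\item $o_K$ is undecided if and only if $z_{K,\ell} \in Y$ for some $\ell \in K$;
\item $y_{K,\ell}$ is undecided if and only if $z_{K,\ell} \notin Y$ or $x_{\neg\ell} \notin Y$;
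\item $r_Y(t_v)$ is $1$ if $x_v \in Y$, and $\half$ otherwise.
\end{itemize}
If all $o_v$ and $o_K$ are undecided, then so are all $x_\ell$ and $z_{K,\ell}$, because each lies in a mixed class.

Suppose all objects other than the $t_v$ are undecided. Then each clause contains a literal $\ell$ with $x_{\neg \ell} \notin Y$. Applied to $\{v,\neg v\}$, this and the first item show that exactly one of $x_v$ and $x_{\neg v}$ is in $Y$. Hence $T = \{ v \mid x_v \in Y\}$ is a model, and $r_Y(t_v) = 1$ exactly for $v \in T \cap O$. Conversely, every model arises in this way from the pinned set that contains $x_\ell$ and $z_{K,\ell}$ precisely when $\ell$ is true.
\end{proof}

\begin{lemma} \label{Lem:Unpin}
Let $\W$ be a rule for $n \ge 3$ experts that is not optimistic. Let $P,Q$ be equivalences on $U_0$, and let $A_0,A_1 \subseteq U_0$ be disjoint. There are equivalences $P_1,\dots,P_n$ on a set $U \supseteq U_0$ with $|U| \le 2|U_0|+4$, and a function $\beta \colon U \setminus U_0 \to \{0,\half,1\}$, such that
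\[
\{ r|_{U_0} \mid r \in \RS_\W(P_1,\dots,P_n) \text{ extends } \beta \} = \{ r_Y \in \RS(P \cup Q) \mid Y \text{ is pinned} \}.
\]
\end{lemma}

\begin{proof}
We define three equivalences $P',Q',R'$ on $U$ and give one of them to each expert.

Suppose first that $\W$ is pessimistic. Give $P'$ and $Q'$ to the first two experts and $R'$ to the others. Let $U = U_0 \cup \{k_0,k_1\}$, and extend $P,Q$ to $P',Q'$ by singleton classes. The $R'$-classes are $A_0 \cup \{k_0\}$, $A_1 \cup \{k_1\}$ and singletons. Put $\beta(k_i) = i$. Then $r_X$ extends $\beta$ if and only if $X = Y \cup \{k_1\}$ for a pinned $Y$. In that case all $R'$-classes are pure, and $r_X$ agrees on $U_0$ with the $(P \cup Q)$-rough set of $Y$.

If $\W$ is neither optimistic nor pessimistic, it has distinct minimal members $W_1$ and $W_2$ with $|W_1| \ge 2$. Choose $j \in W_1 \setminus W_2$. Give $Q'$ to $j$, give $P'$ to the other experts of $W_1$, and give $R'$ to the rest. Then for every object $x$:
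\begin{enumerate}[\rm (i)]
\item if $R'(x)$ is mixed, then $x$ is decided if and only if $P'(x)$ and $Q'(x)$ are pure;
\item if $P'(x)$ and $R'(x)$ are pure, then $x$ is decided.
\end{enumerate}
Here (i) holds because $W_1$ is minimal, and (ii) because $j \notin W_2$.

Add to $U_0$ the objects $k_0,k_1,h_0,h_1$ and a twin $y^*$ of each $y \in A_0 \cup A_1$. Write $A_i^* = \{y^* \mid y \in A_i\}$. The $P'$-classes are the $P$-classes and
\[
K_0 = \{k_0,h_0\} \cup A_1^*, \qquad K_1 = \{k_1,h_1\} \cup A_0^* .
\]
The $Q'$-classes are the $Q$-classes, $\{k_0\}$, $\{k_1\}$ and $\{h_0,h_1\} \cup A_0^* \cup A_1^*$. The $R'$-classes are the pairs $\{y,y^*\}$ and the set of all remaining objects. Put $\beta(k_i) = i$, and $\beta = \half$ on the other new objects.

Suppose $r_X$ extends $\beta$. Then $k_0 \notin X$ and $k_1 \in X$, so their common $R'$-class is mixed. By (i), $K_0$ is void and $K_1$ is full. Since the twins are undecided, (ii) shows that every pair $\{y,y^*\}$ is mixed. Hence $Y = X \cap U_0$ is pinned. All $R'$-classes are mixed, so by (i), $r_X$ agrees on $U_0$ with the $(P \cup Q)$-rough set of $Y$.

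Conversely, let $Y$ be pinned and $X = Y \cup K_1$. Then all $R'$-classes and the $Q'$-class of $h_0$ are mixed, while $K_0$ is void and $K_1$ is full. By (i), $r_X$ extends $\beta$.
\end{proof}

The optimistic rule needs another construction. Let $\mathcal{C}$ be an indexed family of nonempty sets with union $Z$. We denote by $S(\mathcal{C})$ the set of the state functions $s_A \colon \mathcal{C} \to \{0,\half,1\}$ for $A \subseteq Z$. It is ordered pointwise and has the polarity $s \mapsto 1-s$. By \eqref{Eq:States}, $\RS(P_1+\dots+P_n)$ is isomorphic to $S(\mathcal{C})$ for the family of all classes.

\begin{lemma} \label{Lem:Three}
Suppose that each element of $Z$ lies in only countably many members of $\mathcal{C}$. Then $S(\mathcal{C})$ is isomorphic, together with its polarity, to an interval $[a,{\sim}a]$ of some $\RS(P+Q+R)$ on a universe of size $2 + 2\sum_{C \in \mathcal{C}} |C|$.
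\end{lemma}

\begin{proof}
Let $U$ consist of $k_0,k_1$ and the triples $(z,C,+)$, $(z,C,-)$ for $z \in C \in \mathcal{C}$. For each $z$, choose a permutation $\sigma_z$ of the countable family $\{C \mid z \in C\}$ that has a single orbit. The $P$-classes are the sets $C^+ = \{ (z,C,+) \mid z \in C\}$ and the set of all remaining objects. The set $\{k_0,k_1\}$ is both a $Q$-class and an $R$-class. The other $Q$-classes and $R$-classes are, respectively,
\[
\{ (z,C,+), (z,C,-) \} \qquad \text{and} \qquad \{ (z,C,-), (z,\sigma_z(C),+) \}.
\]
All $Q$- and $R$-classes are mixed for $X$ if and only if $X$ contains exactly one $k_i$ and, for some $A \subseteq Z$,
\[
(z,C,+) \in X \iff z \in A \iff (z,C,-) \notin X
\]
for all $z \in C \in \mathcal{C}$. In this case $s_X(C^+) = s_A(C)$, and the remaining $P$-class is mixed. By \eqref{Eq:States}, the rough sets of these $X$ form a convex subset isomorphic to $S(\mathcal{C})$, and the isomorphism respects the polarities. Its least element $a$ comes from $A = \emptyset$, and its greatest element is ${\sim}a$.
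\end{proof}

For a clause system $\Phi$, let $Z$ consist of all literals and a new element $o$. Let $\mathcal{D}(\Phi)$ be the family of the sets $\{v,\neg v\}$ for $v \in V$ and $K \cup \{o\}$ for $K \in \Phi$. We call $A \subseteq Z$ a \emph{solution} if all members of $\mathcal{D}(\Phi)$ are mixed for $A$. The solutions not containing $o$ are exactly the sets of all literals true in a model of $\Phi$. The other solutions are their complements.

\begin{proposition} \label{Prop:Models}
Let $\W$ be a rule for $n \ge 3$ experts, and let $\Mod_O(\Phi)$ be bounded. If $\W$ is optimistic, assume that $\Phi$ has countable size. Then $\Mod_O(\Phi)$ occurs under $\W$, on a universe whose cardinality is at most a constant multiple of the size of $\Phi$.
\end{proposition}

\begin{proof}
If $\W$ is not optimistic, apply Lemma~\ref{Lem:Pinned} and then Lemma~\ref{Lem:Unpin}. The rough sets that extend $\beta$ and equal $\half$ on $U_0 \setminus \{t_v \mid v \in O\}$ form an ordered set isomorphic to $\Mod_O(\Phi)$. It is defined by fixing some values, so it is convex. A convex subset with a least and a greatest element is an interval.

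If $\W$ is optimistic, let $\mathcal{C}$ consist of $\mathcal{D}(\Phi)$, the set $\{o\}$, and the sets $\{v\}$ for $v \in O$. The members of $S(\mathcal{C})$ that equal $\half$ on $\mathcal{D}(\Phi)$ and $0$ at $\{o\}$ form a convex subset isomorphic to $\Mod_O(\Phi)$, and hence an interval. Apply Lemma~\ref{Lem:Three} and put $P_1 = P$, $P_2 = Q$ and $P_3 = \dots = P_n = R$.
\end{proof}

We can now complete the classification by proving (B) and (C).

\begin{theorem} \label{Thm:Main}
Let $\W$ be a rule for $n \ge 3$ experts.
\begin{enumerate}[\rm (a)]
\item If $\W$ is not optimistic, then an ordered set occurs under $\W$ if and only if it is bounded.
\item If $\W$ is optimistic, then every countable bounded ordered set occurs under $\W$, but the chain $1+\omega_1^*+\omega_1+1$ does not. The class of ordered sets that occur is the same for all $n \ge 3$.
\end{enumerate}
In both cases, a finite bounded ordered set $H$ occurs on a universe of at most $c|H|^2$ objects, where $c$ is an absolute constant.
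\end{theorem}

\begin{proof}
The representations follow from Lemma~\ref{Lem:Clauses} and Proposition~\ref{Prop:Models}, and the chain is excluded by Proposition~\ref{Prop:Chain}. By Lemma~\ref{Lem:Three}, every $\RS(P_1+\dots+P_n)$ is isomorphic to an interval of some $\RS(P+Q+R)$. Conversely, $n$ experts can imitate three by repeating an equivalence.
\end{proof}

\begin{corollary}
Every finite bounded ordered set occurs under a rule for $n$ experts if and only if $n \ge 3$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{Thm:Main} with Corollary~\ref{Cor:Size}(c).
\end{proof}

On countable universes, the two cases of Theorem~\ref{Thm:Main} coincide and the intervals have an exact description. We give $\wp(\mathbb{N})$ the Cantor topology. Recall from \cite[Section~14]{Kec95} that Borel images of analytic sets are analytic, and that the analytic subsets of $\wp(\mathbb{N})$ are the projections of the $G_\delta$ subsets of $\wp(\mathbb{N}) \times \wp(\mathbb{N})$.

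\begin{proposition} \label{Prop:Analytic}
Let $\W$ be a rule for $n \ge 3$ experts. A bounded ordered set occurs under $\W$ on a countable universe if and only if it is isomorphic to an analytic subset of $\wp(\mathbb{N})$, ordered by inclusion.
\end{proposition}

\begin{proof}
If $U$ is countable, then $X \mapsto r_X$ is a Borel map. An interval is the intersection of its image with a closed set, and $\{0,\half,1\}^U$ embeds continuously in $\wp(\mathbb{N})$. So the condition is necessary.

Conversely, let a nonempty set $\mathcal{A}$ be the projection of $\bigcap_k \bigcup_j B_{kj}$, where the indices range over $\mathbb{N}$ and each $B_{kj}$ is a basic open set. Regard the coordinates as variables, and let $O$ consist of those of the first factor. Each $B_{kj}$ is defined by finitely many literals. Take new variables $z_{kj}$, the clauses $\{z_{kj} \mid j \in \mathbb{N}\}$, and the clauses $\{\neg z_{kj},\ell\}$ for the literals $\ell$ defining $B_{kj}$. Then $\mathcal{A} = \Mod_O(\Phi)$, and Proposition~\ref{Prop:Models} applies.
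\end{proof}

We end the section by representing the polarity as well. An ordered set with a polarity is a \emph{pseudo-Kleene poset} \cite{CL20,JR23} if
\begin{equation} \label{Eq:Kleene} \tag{K}
p \le {\sim}p \ \text{ and } \ {\sim}p' \le p' \quad \text{imply} \quad p \le p' .
\end{equation}
An interval $[a,{\sim}a]$ inherits the polarity of the rough sets. The first step in the next proof is a version for ordered sets of Kalman's embedding of Kleene algebras in powers of the three-element chain \cite{Kal58}.

\begin{theorem} \label{Thm:Kleene}
Let $H$ be a countable bounded ordered set with a polarity. The following are equivalent:
\begin{enumerate}[\rm (a)]
\item $H$ is a pseudo-Kleene poset;
\item $H$ is isomorphic, together with its polarity, to an interval $[a,{\sim}a]$ of $\RS(P+Q+R)$ for some equivalences $P,Q,R$.
\end{enumerate}
If $H$ is finite, the universe in {\rm (b)} can be chosen finite.
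\end{theorem}

\begin{proof}
(b)$\Rightarrow$(a): If $r \le {\sim}r$ and ${\sim}r' \le r'$, then $r \le \half \le r'$ pointwise.

(a)$\Rightarrow$(b): Let $H_0 = \{ q \in H \mid q \nleq {\sim}q \}$. For $q \in H_0$ and $p \in H$, put $h_q(p) = 1$ if $q \le p$, put $h_q(p) = 0$ if $p \le {\sim}q$, and put $h_q(p) = \half$ otherwise. Each $h_q$ is well defined and order-preserving, and $h_q({\sim}p) = 1 - h_q(p)$. Suppose $p \nleq p'$. By \eqref{Eq:Kleene}, one of $p$ and ${\sim}p'$ belongs to $H_0$. Taking it as $q$ gives $h_q(p) > h_q(p')$. Hence $h(p) = (h_q(p))_{q \in H_0}$ defines an embedding that respects the polarities.

Take variables $x_q,y_q$ for $q \in H_0$ and $z_p$ for $p \in H$. Let $\Phi$ contain the clause $\{z_p \mid p \in H\}$ and the two-element clauses saying that, when $z_p$ is true, $x_q$ is true exactly if $h_q(p) \ge \half$, and $y_q$ is true exactly if $h_q(p) = 1$. Let $\mathcal{C}$ consist of $\mathcal{D}(\Phi)$ and the sets $C_q = \{x_q,y_q\}$.

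As $A$ ranges over the solutions not containing $o$, the family $(s_A(C_q))_{q \in H_0}$ ranges over $h(H)$. The other solutions give the families $1 - h(p) = h({\sim}p)$, which again lie in $h(H)$. Thus the members of $S(\mathcal{C})$ that equal $\half$ on $\mathcal{D}(\Phi)$ form a convex subset isomorphic to $H$, with the polarity respected. This subset is an interval $[s,{\sim}s]$. As $\mathcal{C}$ is countable, Lemma~\ref{Lem:Three} completes the proof.
\end{proof}

\begin{example}
Every countable ortholattice satisfies \eqref{Eq:Kleene}, since $p \le {\sim}p$ forces $p=0$. Consider the hexagon with the chains $0<p<q<1$ and $0<{\sim}q<{\sim}p<1$. It is not paraorthomodular, because $p<q$ although ${\sim}p \wedge q = 0$. By Theorem~\ref{Thm:Kleene}, it is an interval $[a,{\sim}a]$ of a finite $\RS(P+Q+R)$. So paraorthomodularity, which holds in the completion \cite{GKR22,JR23}, does not pass to these intervals.

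The rational unit interval with ${\sim}p = 1-p$ also satisfies \eqref{Eq:Kleene}. Therefore $\RS(P+Q+R)$ can have a countably infinite interval that contains no covering pair. By Corollary~\ref{Cor:Size}, two equivalences give no countably infinite interval at all.
\end{example}

\section{Recognizing multigranular rough sets} \label{Sec:Recognition}

The pairs belonging to the completion of $\RS(P+Q)$ are described in \cite{JR20} by conditions that are easy to check. For the rough sets themselves, the existence of an efficient test again depends only on the number of experts.

\begin{theorem} \label{Thm:Recognition}
Fix a rule $\W$ for $n$ experts. Given equivalences $P_1,\dots,P_n$ on a finite set $U$ and a function $r \colon U \to \{0,\half,1\}$, the problem of deciding whether $r \in \RS_\W(P_1,\dots,P_n)$ is solvable in polynomial time if $n \le 2$, and is NP-complete if $n \ge 3$.
\end{theorem}

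\begin{proof}
The problem is in NP, with a set $X$ satisfying $r_X = r$ as a certificate. Let $n \ge 3$, and let $\Phi$ be a finite clause system. If $\W$ is not optimistic, apply Lemmas \ref{Lem:Pinned} and \ref{Lem:Unpin} with $O = \emptyset$. The function that extends $\beta$ and equals $\half$ on $U_0$ is a rough set if and only if $\Phi$ has a model. If $\W$ is optimistic, apply the construction of Lemma~\ref{Lem:Three} to $\mathcal{D}(\Phi)$. The constant function $\half$ is a rough set if and only if there is a solution, that is, if and only if $\Phi$ has a model. Both are polynomial reductions from satisfiability.

Let $n = 2$; the case $n=1$ is included as $P=Q$. Consider the bipartite multigraph $G$ of Section~\ref{Sec:Pessimistic}. Prescribing the state of a vertex $C$ amounts to giving a lower and an upper bound for $|X \cap C|$. A set of edges satisfying such bounds can be found by a network flow in polynomial time, if one exists \cite[Chapter~21]{Sch03}. For each rule we construct a candidate set, which has the rough set $r$ whenever $r$ is a rough set. We accept if the construction succeeds and the rough set of the candidate equals $r$.

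For the optimistic rule, require a class to be void if $r$ is constantly $0$ on it, full if $r$ is constantly $1$ on it, and mixed otherwise. By \eqref{Eq:States}, any set with these states is a suitable candidate.

For the pessimistic rule, put $D = V_0(r) \cup V_1(r)$. Require the vertices of $V_0(r)$ to be void, those of $V_1(r)$ to be full, and all neighbours of $D$ outside $D$ to be mixed. Suppose $r = r_Y$. Then $Y$ meets these requirements, and any $X$ meeting them gives the correct value to each edge with an end in $D$. The other edges satisfy $r(e) = \half$, so they are not isolated. Among those of them that are decided by $X$, choose a maximal matching $M$. The vertices covered by $M$ are pure for $X$ and lie outside $D$, so they have no neighbours in $D$. By Lemma~\ref{Lem:Matching}, $r_{X \sd M} = r$.
\end{proof}

\section*{Some concluding remarks}

We have sorted all rules for finitely many experts into three kinds according to their intervals. With two equivalences, the rough sets may fail to form a lattice, but every interval is still enclosed between two power sets of proportional dimension. Only finitely many intervals of each finite length occur, up to isomorphism. With three or more equivalences, no rule restricts the countable intervals beyond boundedness, and only the optimistic rule restricts the uncountable ones. Any further law for the finite intervals of these models must therefore come from assumptions on the equivalences, such as the coherence studied in \cite{JR20}.

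Our representation theorems concern the ordered sets of rough sets themselves, not their Dedekind--MacNeille completions. We have not tried to optimize the constants $6$ and $180$. It remains open to list exactly the finite intervals of $\RS(P+Q)$ and $\RS(P \cup Q)$, and to describe in order-theoretical terms the intervals of $\RS(P+Q+R)$ on uncountable universes.

\begin{thebibliography}{99}

\bibitem{BE51} N.~G. de Bruijn and P.~Erd\H{o}s, \emph{A colour problem for infinite graphs and a problem in the theory of relations}, Indag. Math. \textbf{13} (1951), 369--373.

\bibitem{CL20} I.~Chajda and H.~L\"anger, \emph{Kleene posets and pseudo-Kleene posets}, arXiv:2006.04417.

\bibitem{Com93} S.~D. Comer, \emph{On connections between information systems, rough sets and algebraic logic}, Banach Center Publ. \textbf{28} (1993), 117--124.

\bibitem{Fed01} T.~Feder, \emph{Fanout limitations on constraint systems}, Theoret. Comput. Sci. \textbf{255} (2001), 281--293.

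\bibitem{GKR22} D.~G\'eg\'eny, L.~Kov\'acs and S.~Radeleczki, \emph{Lattices defined by multigranular rough sets}, Internat. J. Approx. Reason. \textbf{151} (2022), 413--429.

\bibitem{GW92} M.~Gehrke and E.~Walker, \emph{On the structure of rough sets}, Bull. Polish Acad. Sci. Math. \textbf{40} (1992), 235--245.

\bibitem{JR11} J.~J\"arvinen and S.~Radeleczki, \emph{Representation of Nelson algebras by rough sets determined by quasiorders}, Algebra Universalis \textbf{66} (2011), 163--179.

\bibitem{JR14} J.~J\"arvinen and S.~Radeleczki, \emph{Rough sets determined by tolerances}, Internat. J. Approx. Reason. \textbf{55} (2014), 1419--1438.

\bibitem{JR18} J.~J\"arvinen and S.~Radeleczki, \emph{Representing regular pseudocomplemented Kleene algebras by tolerance-based rough sets}, J. Aust. Math. Soc. \textbf{105} (2018), 57--78.

\bibitem{JR20} J.~J\"arvinen and S.~Radeleczki, \emph{The structure of multigranular rough sets}, Fund. Inform. \textbf{176} (2020), 17--41; arXiv:2002.05238.

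\bibitem{JR23} J.~J\"arvinen and S.~Radeleczki, \emph{Pseudo-Kleene algebras determined by rough sets}, arXiv:2304.05641.

\bibitem{Kal58} J.~A. Kalman, \emph{Lattices with involution}, Trans. Amer. Math. Soc. \textbf{87} (1958), 485--491.

\bibitem{Kec95} A.~S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{Paw82} Z.~Pawlak, \emph{Rough sets}, Internat. J. Comput. Inform. Sci. \textbf{11} (1982), 341--356.

\bibitem{PP88} J.~Pomyka{\l}a and J.~A. Pomyka{\l}a, \emph{The Stone algebra of rough sets}, Bull. Polish Acad. Sci. Math. \textbf{36} (1988), 495--508.

\bibitem{QLYD10} Y.~Qian, J.~Liang, Y.~Yao and C.~Dang, \emph{MGRS: A multi-granulation rough set}, Inform. Sci. \textbf{180} (2010), 949--970.

\bibitem{Sch78} T.~J. Schaefer, \emph{The complexity of satisfiability problems}, Proc. 10th ACM Symposium on Theory of Computing, 1978, 216--226.

\bibitem{Sch03} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}, Springer, 2003.

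\bibitem{SH12} Y.~She and X.~He, \emph{On the structure of the multigranulation rough set model}, Knowledge-Based Systems \textbf{36} (2012), 81--92.

\bibitem{Tov84} C.~A. Tovey, \emph{A simplified NP-complete satisfiability problem}, Discrete Appl. Math. \textbf{8} (1984), 85--89.

\bibitem{XZW12} W.~Xu, X.~Zhang and Q.~Wang, \emph{A generalized multi-granulation rough set approach}, Lecture Notes in Comput. Sci. \textbf{6840}, Springer, 2012, 681--689.

\end{thebibliography}

\end{document}
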